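\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Arr}{\mathsf{A}}
\newcommand{\Dep}{\mathsf{D}}

\begin{document}
\title{Starvation under Backward-Shifted Coding in the M/M/1 Model: A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward-Shifted Coding (BSC) protects a video stream by sending base layers ahead of their enhancement layers. The main theorem of Ye, El-Azouzi, Jimenez, Altman and Valentin gives a formula for the starvation probability of BSC in an M/M/1 model, when the offset $\phi$ exceeds the prefetching threshold $x$. That formula is false in general, as a file of five frames shows. We prove an exact replacement in the same model. The proof is a reflection count followed by one cut of the sequence of arrivals and departures. For files of $N\ge\phi-1$ frames, we deduce that the published formula is correct if $\phi=x+1$ or $N\le 2\phi-2$, and that for every other choice of $x$, $\phi$ and $N$ it fails at all but finitely many traffic loads. For such files its error is at most the probability of starving after one of the first $\phi-2$ frames.
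\end{abstract}

\begin{IEEEkeywords}
Scalable Video Coding, Buffer Starvation, Queuing Theory, First Passage
\end{IEEEkeywords}

\section{Introduction}
Playback interruptions are a major cause of poor Quality of Experience in video streaming. To make them rarer, Ye et al.\ \cite{bsc} introduced Backward-Shifted Coding (BSC), in which the base layer of a frame travels $\phi-1$ positions ahead of its enhancement layers. When the network slows down, the player can continue at low quality instead of stopping.

The first $\phi-1$ frames do not have this protection. If playback begins after only $x<\phi$ frames have been prefetched, the player may therefore starve early, before the shifted layers are of use, or late, after exhausting them. Theorem~1 of \cite{bsc} states that the probability of starvation is
\begin{equation}\label{published}
R=P_{s1}+(1-P_{s1})P_{s2},
\end{equation}
where $P_{s1}$ and $P_{s2}$ are explicit sums, recalled in (\ref{sums}).

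This statement cannot be proved as it stands. For $x=1$, $\phi=3$, five frames, and equal arrival and playback rates, the probability is $34/64$ whereas $R=35/64$. The argument in \cite{bsc} needs the probability of late starvation given that there was no early one, but its path count also includes paths that starve early. We therefore give a short proof of the corrected theorem, with no added assumption on the model, and then recover the valid cases of (\ref{published}).

\subsection{Related Literature}
Xu et al.\ \cite[Theorem~1]{xu} computed the starvation probability of an M/M/1 playout buffer without a shift, by reversing time and applying the Ballot theorem. The authors of \cite{bsc} adapted that computation to BSC, and the model used here is theirs. They also observed that a late starvation cannot occur before frame $2\phi-2$ has been played. The follow-up paper \cite{bsc2} is devoted to bitrate adaptation. We know of no other proof of (\ref{published}) and of no earlier correction.

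Our tools are classical. The reflection principle, the first-passage law of a simple random walk, and the splitting of a passage into independent shorter passages can all be found in Feller \cite[Chapters III, XI and XIV]{feller}. We prove what we use, and claim only the application to BSC.

\subsection{Main Contributions}
The simplification comes from the choice of where to cut the path. The argument in \cite{bsc} conditions on survival until the $(\phi-1)$th arrival. The buffer content at that moment is random, which forces the count back to the start of playback. We cut at the moment when a player \emph{without} BSC would first starve. Unless the BSC player starves too, it then holds exactly $\phi-1$ playable frames, whatever happened before. No conditioning on survival is needed.

Our contributions, all in the M/M/1 model with $\phi>x$, are the following:
\begin{itemize}
\item[1.] We obtain the exact starvation probability by a short, self-contained proof.
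\item[2.] For $N\ge\phi-1$, we determine when (\ref{published}) is an identity in the traffic load, and we bound its error.
\item[3.] We give a counterexample to (\ref{published}) that can be checked by hand.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{model} recalls the coding scheme. Section~\ref{math} proves the exact formula, and Section~\ref{compare} compares it with the published one. Section~\ref{examples} contains the counterexample and two further examples. Section~\ref{conclusion} discusses the consequences.

\section{System Design}\label{model}
We call the transmitted units \emph{packets} and the played units \emph{frames}. A file has $N$ of each, and packets arrive in order. The offset is an integer $\phi\ge2$. Packet $n$ carries the whole of frame $n$ if $n\le\phi-1$, and only its enhancement layers if $n\ge\phi$. In both cases it also carries the base layer of frame $n+\phi-1$, if there is such a frame \cite[Section II-A]{bsc}.

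A frame is playable once its base layer has arrived. Thus
\begin{equation}\label{needs}
\text{frame $k+1$ needs packet }
\begin{cases}
k+1, & k\le\phi-2,\\
k-\phi+2, & k\ge\phi-1.
\end{cases}
\end{equation}
Playback begins when $x$ packets have arrived, where $1\le x\le N$. A \emph{starvation} occurs if some frame $k\le N-1$ ends while frame $k+1$ is not playable. There is no buffer overflow.

\section{Mathematical Performance Evaluation}\label{math}
We first encode a session as a random word, and then read the starvation probability from that word.

\subsection{Arrivals and Departures}
As in \cite{bsc}, packets arrive according to a Poisson process of rate $\lambda>0$. Playing times are exponential with rate $\mu>0$, independent of each other and of the arrivals. Put
\[
\rho=\frac{\lambda}{\mu},\qquad p=\frac{\rho}{1+\rho},\qquad q=\frac1{1+\rho}.
\]
From the start of playback, let two independent Poisson clocks of rates $\lambda$ and $\mu$ run forever. Write $\Arr$ (arrival) when the first rings and $\Dep$ (departure) when the second rings. This gives an infinite word of independent letters, equal to $\Arr$ with probability $p$ and to $\Dep$ with probability $q$.

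The word describes the playback of an endless file up to its first starvation. Let $\sigma\le\infty$ be the number of frames played until then. The first $N$ frames need no packet beyond the $N$th, so a file of size $N$ starves exactly when $\sigma\le N-1$.

The \emph{lead} of a prefix of the word is its number of $\Dep$'s minus its number of $\Arr$'s. For $m\ge1$, let $\tau_m$ be the number of $\Dep$'s in the shortest prefix with lead $m$, or $\infty$ if there is none. Then $\tau_m\ge m$, and for $k\ge m$,
\begin{equation}\label{passage}
f_m(k):=\Prob(\tau_m=k)=\frac{m}{2k-m}\binom{2k-m}{k-m}p^{k-m}q^k.
\end{equation}
To see this, set $n=2k-m$. We must count the words of length $n-1$ that end with lead $m-1$ and never reach lead $m$, since the $n$th letter has to be $\Dep$. In all, $\binom{n-1}{k-1}$ words end with lead $m-1$. Exchanging $\Arr$ and $\Dep$ after the first visit to $m$ maps those that reach $m$ bijectively onto the $\binom{n-1}{k}$ words that end with lead $m+1$. The count is therefore $\binom{n-1}{k-1}-\binom{n-1}{k}=\frac mn\binom nk$. Each completed word has probability $p^{k-m}q^k$, which gives (\ref{passage}).

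Write $F_m(r)=\sum_{k=m}^{r}f_m(k)=\Prob(\tau_m\le r)$, with empty sums equal to zero. The two sums in Theorem~1 of \cite{bsc} are
\begin{equation}\label{sums}
P_{s1}=\sum_{k=x}^{\phi-2}f_x(k),\qquad
P_{s2}=\sum_{k=2\phi-2}^{N-1}f_{x+\phi-1}(k).
\end{equation}

\subsection{Probability of Starvation}
Let $P_s=\Prob(\sigma\le N-1)$. For $\phi>x$ this is the quantity written $P_s^{>}(N,\phi,x)$ in \cite{bsc}.

\begin{thm}\label{main}
Let $\phi>x\ge1$ and $\rho>0$. If $N\ge\phi-1$, then
\begin{equation}\label{exact}
P_s=P_{s1}+\sum_{j=\phi-1}^{N-\phi}f_x(j)\,F_{\phi-1}(N-1-j).
\end{equation}
If $x\le N<\phi-1$, then $P_s=F_x(N-1)$.
\end{thm}

\begin{proof}
If the lead is $\ell$ when frame $k$ ends, the player has received $x+k-\ell$ packets. By (\ref{needs}), the next frame is missing exactly when $\ell\ge x$ if $k\le\phi-2$, and exactly when $\ell\ge x+\phi-1$ if $k\ge\phi-1$. The lead rises only at departures, one unit at a time, and $\tau_{x+\phi-1}>\phi-1$. Hence
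\begin{equation}\label{sigma}
\sigma=
\begin{cases}
\tau_x, & \text{if }\tau_x\le\phi-2,\\
\tau_{x+\phi-1}, & \text{otherwise.}
\end{cases}
\end{equation}
If $N<\phi-1$, it follows that $P_s=\Prob(\tau_x\le N-1)$.

If $N\ge\phi-1$, the first case of (\ref{sigma}) contributes $P_{s1}$. For the second, fix $j\ge\phi-1$ and cut the word after $2j-x$ letters. The event $\{\tau_x=j\}$ depends only on the letters before the cut. On this event, the file starves exactly when the letters after the cut gain a lead of $\phi-1$ within $N-1-j$ departures. The two parts are independent, so
\[
\Prob(\tau_x=j,\ \sigma\le N-1)=f_x(j)\,F_{\phi-1}(N-1-j).
\]
This vanishes for $j>N-\phi$, and summing over $j$ gives (\ref{exact}).
\end{proof}

The derivation of (\ref{sigma}) does not use $\phi>x$. For $\phi\le x$ its first case is impossible, so $P_s=F_{x+\phi-1}(N-1)$. This confirms equation~(1) of \cite{bsc}.

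\section{Evaluation of the Published Formula}\label{compare}
Identity (\ref{sigma}) also shows how much of (\ref{published}) is true.

\begin{thm}\label{valid}
Let $\phi>x\ge1$ and $N\ge\phi-1$, and let $R$ be given by (\ref{published}) and (\ref{sums}).
\begin{itemize}
\item[(a)] If $\phi=x+1$ or $N\le2\phi-2$, then $P_s=R$ for all $\rho>0$.
\item[(b)] For any other fixed $x$, $\phi$ and $N$, the equality $P_s=R$ holds for at most finitely many $\rho>0$.
\item[(c)] For all $\rho>0$, we have $|R-P_s|\le P_{s1}(1-P_{s1})$.
\end{itemize}
\end{thm}

\begin{proof}
The sums $P_{s1}$ and $P_{s2}$ are the probabilities of
\begin{align*}
E&=\{\tau_x\le\phi-2\},\\
L&=\{2\phi-2\le\tau_{x+\phi-1}\le N-1\}.
\end{align*}
Outside $E$ we have $\tau_{x+\phi-1}\ge\tau_x+\phi-1\ge2\phi-2$. By (\ref{sigma}), the starvation event is thus $E\cup L$, and
\begin{equation}\label{cov}
R-P_s=\Prob(E\cap L)-\Prob(E)\Prob(L).
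\end{equation}
In other words, the published formula holds exactly when $E$ and $L$ are independent.

(a) Here $E$ or $L$ is empty, so (\ref{cov}) vanishes.

(b) Now $\phi\ge x+2$ and $N\ge2\phi-1$. A word that begins with $\Dep^{x}\Arr^{\phi-1-x}\Dep^{2\phi-2-x}$ has $\tau_x=x$ and $\tau_{x+\phi-1}=2\phi-2$. Hence
\[
\Prob(E\cap L)\ge(1-q)^{\phi-1-x}q^{2\phi-2}.
\]
On the other hand, (\ref{passage}) and (\ref{sums}) give $\Prob(E)\Prob(L)=O(q^{x+2\phi-2})$ as $q\to0$. So $R-P_s>0$ for small $q>0$. By (\ref{published}) and (\ref{exact}), $R-P_s$ is a polynomial in $q=1/(1+\rho)$. Being nonzero, it has finitely many roots.

(c) The right side of (\ref{cov}) equals
\[
(1-P_{s1})\,\Prob(E\cap L)-P_{s1}\,\Prob(L\setminus E),
\]
and both products lie between $0$ and $P_{s1}(1-P_{s1})$.
\end{proof}

\section{Numerical Examples}\label{examples}
\subsection{A Counterexample with Five Frames}
This example uses neither theorem. Take $x=1$, $\phi=3$ and $N=5$. Packet~1 makes frames 1 and 3 playable, packet~2 does so for frames 2 and 4, and packet~3 for frame~5.

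If the first letter is $\Dep$, frame~2 is missing and the player starves. If it is $\Arr$, frames 1 to 4 are playable, and the player starves exactly when all four end before the next arrival. Therefore
\[
P_s=q+pq^4.
\]
The published sums are $P_{s1}=q$ and $P_{s2}=\frac35\binom51pq^4$, so
\[
R=q+3p^2q^4.
\]
At $\rho=1$ these values are $34/64$ and $35/64$. The three words counted by $P_{s2}$ are $\mathsf{ADDDD}$, $\mathsf{DADDD}$ and $\mathsf{DDADD}$, and the last two have already starved after frame~1.

The last line of the proof in \cite{bsc} starts the range of $k$ at $x+\phi-1$ instead of $2\phi-2$. That reading gives $39/64$, so it does not repair the formula.

\subsection{Long Files on a Slow Link}
If $\rho<1$, the lead tends to infinity almost surely by the law of large numbers. Every $\tau_m$ is then finite, and $P_s\to1$ as $N\to\infty$. For $x=1$ and $\phi=3$, however, $P_{s2}\to1-q^3$ and $R\to1-pq^3$. At $\rho=1/3$ the error tends to $27/256$, which is more than ten percentage points.

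\subsection{A Large Prefetching Threshold}
The values $x=40$, $\phi=50$ and $\rho=0.66$ appear in the simulations of \cite[Section V-A]{bsc}. For them, the nine terms of $P_{s1}$ add up to about $3.5\times10^{-5}$. By Theorem~\ref{valid}(c), the error of (\ref{published}) is below $4\times10^{-5}$ for every $N\ge49$. This is less than the weight of a single run among the 4000 used there, so our correction is consistent with the reported agreement between formula and simulation.

\section{Conclusion and Discussion}\label{conclusion}
In the M/M/1 model, the first starvation under BSC is one of two first passages of the same random walk. Cutting at the earlier passage gives the exact starvation probability. The published formula amounts to treating two events as independent when in general they are not. It remains accurate in absolute terms when early starvation is rare.

The same conditioning enters equation~(6) of \cite{bsc}, the law of the first starvation, from which the generating function of the number of starvations is built. Taking differences in $N$ in (\ref{exact}) gives the correct value for $k\ge2\phi-2$:
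\[
\Prob(\sigma=k)=\sum_{j=\phi-1}^{k-\phi+1}f_x(j)\,f_{\phi-1}(k-j).
\]
We have not treated later starvations or the analysis of video quality.

\end{document}
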